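# Asymptotically exact effective-medium reduction for sparse network systems built on a random spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reduction for sparse networks of heterogeneous, strictly passive nodes. The graph is a weighted random spanning tree together with independent additional edges, on an arbitrary set of candidate edges. We bound the mean-square difference between its response to a bounded input and the response of a deterministic network whose weights solve Bruggeman's effective-medium equations. The bound vanishes under explicit conditions of strong coupling, which allow any fixed average degree above two. It follows that Bruggeman's formula is exact for this model on lattices of every dimension $d\ge2$. For two balanced, weakly-connected areas with edge weights between $\log^2n$ and $n$, it follows that the spectral two-node model of Min and Mallada converges in spectral norm. The expected cut weight overestimates the coupling of that model by an explicit constant factor.

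## I. Introduction

A group of nodes is coherent when its members respond to disturbances in nearly the same way. Such a group can be replaced by one aggregate node, and a large network then becomes a small one. This requires the dynamics of each aggregate node and the strength of the coupling between aggregate nodes.

The first ingredient is well understood: a tightly-connected group responds as the harmonic sum of its node transfer functions [3]. For the second, classical slow coherency adds up the weights of the edges between two areas, which is justified when the areas are internally dense [4]. Min and Mallada [1], [2] compute the groups and the coupling from the Laplacian spectrum. They justify this on dense stochastic block models, where the Laplacian is close to its expectation.

Transmission grids, however, often have average degree near three [5]. Concentration of a random Laplacian around its expectation requires degrees of order $\log n$ [6]. Regularization allows smaller degrees, but the resulting error bounds vanish only as the degree grows [7]. At bounded degree the expected Laplacian is generally the wrong model, because the flow on each edge must also pass through the few edges next to it. On stationary lattices, homogenization theory provides an effective coupling, but only implicitly, through a corrector problem [8].

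A classical explicit candidate is the effective-medium approximation of Bruggeman and Kirkpatrick [9], [10]. It is not exact for independent edges. Milton [11] showed that its continuum version is exact for hierarchical composites with infinitely many widely separated length scales. Is there a simple model of sparse connected networks, with arbitrary geometry, for which the effective coupling is known exactly?

We show that there is. In the *tree-completed model*, a weighted random spanning tree is added to a graph with independent edges. Our results are the following.

1. The model can match any edge probabilities in the interior of the set attainable by random connected graphs (Proposition 1).
2. For strictly passive nodes and bounded inputs, both fixed independently of the graph, we bound the mean-square distance between its response and that of the effective-medium network (Theorems 2 and 3). The bound needs no block structure, stationarity or lower bound on the degrees. It tends to zero for strongly coupled networks with few slow modes and no dominant edge, and for diffusively scaled lattices of dimension at least two (Corollaries 4 and 5).
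3. For two balanced, weakly-connected areas with edge weights $\log^2n\ll w\ll n$, the algorithm of [1] is asymptotically exact at every fixed average degree $D>2$ (Theorem 6). With equal areas and equal weights, the correct coupling is the fraction $1-2/D$ of the expected cut weight.

These results use the dependence created by the tree. We make no such claim for independent edges.

The underlying probability measure is known. For two-valued weights it is an instance of proportional volume sampling [13] and of the regularized determinantal processes of Dereziński, Liang and Mahoney [12]; see also the tree-weighted graphs of [14]. The results of [12] give a one-sided bound on the expected inverse of the sampled matrix. Our contribution is the matching reverse bound and the concentration of the response, which together identify the effective network. The main new step is an identity for the mean *absolute* potential difference across a candidate edge.

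Section II introduces the models. Section III treats general geometry, Section IV treats two areas, and Section V applies the results to power networks. All proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the usual vector and induced norms. We write $M^*$ for the conjugate transpose, $M^+$ for the pseudoinverse, and $\mathbf 1$ for the all-ones vector. For a Laplacian $L$, $\lambda_i(L)$ is its $i$-th smallest eigenvalue and $v_i(L)$ is a corresponding unit eigenvector. Logarithms are natural.

## II. Preliminaries

### A. Network Model

Let $([n],\mathcal E)$ be a connected graph without bridges, whose edges we call *candidate edges*. For $e=\{i,j\}$, let $b_e$ be the difference of the $i$-th and $j$-th coordinate vectors. A vector $a$ of nonnegative edge weights has Laplacian $L_a=\sum_ea_eb_eb_e^T$.

As in [1], the nodes have dynamics $G(s)=\mathrm{diag}\{g_i(s)\}$ and are coupled through $f(s)L_a$. The transfer matrix from disturbances to outputs is
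$$T_a(s)=\big(G^{-1}(s)+f(s)L_a\big)^{-1}.$$
The dynamics are *$(M_1,M_2)$-admissible at $s_0$* if $f(s_0)$ is finite and nonzero, and
$$\mathrm{Re}\,f(s_0)\ge0,\qquad \mathrm{Re}\,g_i^{-1}(s_0)\ge \frac1{M_1},\qquad |g_i^{-1}(s_0)|\le M_2\quad\text{for all }i.$$
These are pointwise forms of the passivity assumptions in [2], [3]. They imply $M_1M_2\ge1$.

### B. Tree-completed Random Graphs

For each $e\in\mathcal E$, let $\nu_e$ be a probability law on $[0,W_e]$ with mean $c_e>0$. The *tree-completed model* generates random weights $A$ in two steps.

1. Draw a spanning tree $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}c_e$.
2. Given $\mathcal T$, draw the $A_e$ independently. Use the size-biased law $a\,\nu_e(da)/c_e$ for $e\in\mathcal T$, and $\nu_e$ otherwise.

The main example is the *Bernoulli case* $\nu_e=p_e\delta_{W_e}+(1-p_e)\delta_0$. The graph is then the union of $\mathcal T$ and an independent graph that contains each edge $e$ with probability $p_e$. Every edge present has weight $W_e$.

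Let $R_e=b_e^TL_c^+b_e$ be the effective resistance of $e$ under the weights $c$. Since there are no bridges, $c_eR_e<1$. Given laws $\mu_e$ on $[0,W_e]$, the *effective-medium equations* for $c$ are
$$\int\frac{a-c_e}{1+(a-c_e)R_e}\,\mu_e(da)=0,\qquad e\in\mathcal E.\tag{1}$$

**Proposition 1.** *A positive vector $c$ solves (1) if and only if some tree-completed model with means $c$ has $A_e\sim\mu_e$ for all $e$. Such a solution exists in each of the following cases.*

1. *$\mu_e=\pi_e\delta_{W_e}+(1-\pi_e)\delta_0$, where $\pi$ is interior to the convex hull of the indicator vectors of connected spanning subgraphs.*
2. *The supports of the $\mu_e$ are bounded away from zero.*

The edge probabilities of every random connected graph lie in this convex hull. Thus the first case excludes only boundary points. We call $L_c$ the *effective Laplacian*. In the Bernoulli case it is the expected Laplacian of the independent edges alone, and it can be much smaller than $\mathbb EL_A$.

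## III. Model Reduction for Networks with General Geometry

### A. Approximation by the Effective Laplacian

Write $\lambda_i=\lambda_i(L_c)$, and set
$$\rho=\max_e\frac{\mathbb EA_e}{c_e}\ge1,\qquad \bar d=\frac{\mathrm{tr}\,L_c}{n}.$$
For $z>0$ and $e=\{i,j\}$, define
$$\kappa_e(z)=\min\{x^TL_Wx+z\|x\|^2:\ x_i=x_j=1\},\qquad h(z)=\max_e\min\{W_e,\kappa_e(z)\}.$$
The quantity $h(z)$ bounds the influence of one edge. Our error parameter is
$$\eta(z)=\inf_{t>0}\left\{8\sqrt{\rho zt\min\{2t\bar d,\ \log n\}}+\frac{5h(z)}n\sum_{i=2}^n\frac1{z+\lambda_ie^{2t\lambda_i}}\right\}.\tag{2}$$
It is small when there is a time $t$, short compared with $1/z$, that is outlasted by few modes of $L_c$.

We first state the result for the normalized resolvent $X_a(z)=z(zI+L_a)^{-1}$.

**Theorem 2.** *For every tree-completed model, every $z>0$, and every $u\in\mathbb R^n$ with $\|u\|_\infty\le1$,*
$$0\le u^T\big(X_c(z)-\mathbb EX_A(z)\big)u\le n\,\eta(z),\tag{3}$$
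$$\mathbb E\,\big\|\big(X_A(z/2)-X_c(z/2)\big)u\big\|^2\le4n\,\eta(z).\tag{4}$$

*Proof sketch.* We replace $zI$ by $B=ze^{-2tL_c}$. After a few tree edges are removed, the expected inverse of $L_A+B$ is exactly $(L_c+B)^{-1}$. The second term of (2) pays for these edges. The first term pays for the replacement. It is controlled by showing that the random potential varies slowly across all candidate edges, including the absent ones. Finally, (3) at two values of $z$ bounds the variance. $\square$

The same Laplacian serves for all admissible dynamics and all frequencies.

**Theorem 3.** *Consider a tree-completed model with deterministic dynamics that are $(M_1,M_2)$-admissible at $s_0$. Let $z=2M_2/|f(s_0)|$ and $K=3M_1M_2$. For every deterministic $u\in\mathbb C^n$ with $\|u\|_\infty\le1$,*
$$\frac1n\mathbb E\|(T_A(s_0)-T_c(s_0))u\|^2\le72M_1^2\big(1+2M_2\|T_c(s_0)u\|_\infty\big)^2\eta(z),\tag{5}$$
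*and also*
$$\frac1n\mathbb E\|(T_A(s_0)-T_c(s_0))u\|^2\le27M_1^2K^2\,\eta(z)^{1/(9K^2)}.\tag{6}$$

Bound (5) has the better rate. Bound (6) needs no information about the effective response, and shows that $\eta(z)\to0$ suffices for convergence.

### B. Networks with Few Slow Modes

**Corollary 4.** *If $\lambda_{k+1}(L_c)\ge z$, then*
$$\eta(z)\le6\log n\sqrt{\frac{\rho z}{\lambda_{k+1}(L_c)}}+\frac{5k\max_eW_e}{zn}.$$

Thus $\eta(z)\to0$ for every fixed $z$ when $\lambda_{k+1}(L_c)\gg\rho\log^2n$ and $k\max_eW_e\ll n$. Nothing is assumed about the spectrum of the sampled graph or the shape of the groups. By the triangle inequality, every accurate reduced model of $T_c$ is then an accurate model of $T_A$ in the sense of Theorem 3. This applies, for example, to the $k$-node models of [2] when $L_c$ has block structure.

### C. Lattice Networks

Theorem 2 also applies when there is no spectral gap.

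**Corollary 5.** *Let $d\ge2$, and let $\mu$ be a compactly supported law on $[0,\infty)$ with $\mu((0,\infty))>1/d$. Let $\sigma>0$ be the unique root of Bruggeman's equation*
$$\int\frac{a-\sigma}{a+(d-1)\sigma}\,\mu(da)=0.$$
*On the torus $(\mathbb Z/N\mathbb Z)^d$, $N\ge3$, there is a translation-invariant tree-completed model in which every $A_e/N^2$ has law $\mu$ and $c_e=N^2\sigma_N$. As $N\to\infty$, we have $\sigma_N\to\sigma$ and, for each fixed $z$,*
$$\eta(z)=O(\log\log N/\log N).$$

Bruggeman's value is therefore attained without a hierarchy of length scales. For example, a uniform spanning tree together with bond percolation of any fixed density $p>0$ has effective conductivity exactly $p$, in every dimension $d\ge2$.

*Remark.* Some condition on the influence of single edges is needed. Take the $n$-cycle with $W_e=n^2$ and $p_e=p\in(0,1)$. With probability $p$ the sample is the whole cycle. Its slowest nonconstant mode then has eigenvalue $4\pi^2+o(1)$, while $L_c$ predicts $4\pi^2p+o(1)$. So the approximation fails in dimension one.

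## IV. Model Reduction for Networks under a Sparse Block Model

We recall the algorithm of [1]. It splits the nodes into $\hat{\mathcal I}_a$ and $\hat{\mathcal I}_b$ by the signs of $v_2(L_A)$. Each part is replaced by one node, with $\hat g_a=(\sum_{i\in\hat{\mathcal I}_a}g_i^{-1})^{-1}$ and likewise for $\hat g_b$. The two nodes are joined with weight
$$\hat w=\lambda_2(L_A)\,|\hat{\mathcal I}_a||\hat{\mathcal I}_b|/n.$$
Inputs are summed within each part, and outputs are copied back to its members. Call the resulting $n\times n$ transfer matrix $T_2(s)$.

*Tree-completed block model with two areas:* Fix $c_0\in(0,1/2]$, $\gamma\in(0,1]$ and $\delta,\lambda>0$. Partition $[n]$ into $\mathcal I_a,\mathcal I_b$ of sizes $n_a,n_b\ge c_0n$. Take the Bernoulli case on the complete graph, with
$$(p_e,W_e)=\begin{cases}(\delta/n,\ w)&\text{within an area},\\ (\lambda/(\gamma wn),\ \gamma w)&\text{between the areas}.\end{cases}$$
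Then $\lambda_2(L_c)=\lambda$ for large $w$, so the inter-area mode stays on the time scale of the nodes. Put $\delta_a=\delta n_a/n$ and $\delta_b=\delta n_b/n$. As $n,w\to\infty$, the expected average degree is
$$2+(n_a\delta_a+n_b\delta_b)/n+o(1).$$

**Theorem 6.** *In this model, suppose that $w/\log^2n\to\infty$ and $w/n\to0$. Then the following hold as $n\to\infty$.*

1. *Spectrum: $\lambda_2(L_A)\to\lambda$ and $\lambda_3(L_A)\to\infty$ in probability.*
2. *Clustering: up to exchanging the labels, the fraction of misclassified nodes tends to zero in probability.*
3. *Reduction: for fixed $M_1,M_2,f_0>0$,*
$$\sup\|T_A(s_0)-T_2(s_0)\|\to0\quad\text{in probability}.$$
*The supremum is over all $s_0$ and all dynamics that are $(M_1,M_2)$-admissible at $s_0$ with $|f(s_0)|\ge f_0$.*
4. *Coupling: $\hat w/(\lambda n_an_b/n)\to1$ in probability, whereas the expected total weight of the edges between the areas is*
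$$\frac{\lambda n_an_b}{n}\Big(1+\frac\gamma{\delta_a}+\frac\gamma{\delta_b}+o(1)\Big).$$

*Proof sketch.* Cutting the tree into pieces of logarithmic size shows that $\lambda_3(L_A)$ is at least of order $w/\log^2n$. Hence there is at most one slow nonconstant mode. Theorem 2 identifies its eigenvalue and eigenvector. $\square$

The convergence here is in spectral norm and is uniform over the dynamics. Inputs and node controllers may therefore depend on the sampled graph. With independent edges of the same probabilities, a positive fraction of the nodes would be isolated, and the algorithm would return $\hat w=0$.

## V. Application: Frequency Response in Sparse Power Networks

The linearized generator network of [1] has $f(s)=1/s$ and
$$g_i^{-1}(s)=m_is+d_i+\frac{r_i^{-1}}{\tau_is+1}.$$
Assume that $m_i,d_i,r_i,\tau_i$ are deterministic and lie in a fixed compact subset of $(0,\infty)$. The dynamics are then admissible at every $s_0=j\omega\ne0$, with $M_1$ constant and $M_2=O(1+|\omega|)$.

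**Corollary 7.** *Consider tree-completed models with $\eta(z)\to0$ for every $z>0$, carrying these generator dynamics. Apply a disturbance $u\,\xi(t)$ from rest, where $u$ is deterministic, $\|u\|_\infty\le1$, and $\xi\in L^2[0,\infty)$ is fixed. Then the outputs of the random and effective networks satisfy*
$$\frac1n\,\mathbb E\int_0^\infty\|y_A(t)-y_c(t)\|^2dt\to0.$$

In the setting of Theorem 6, the two-machine equivalent is accurate uniformly on every band $0<|\omega|\le\omega_0$. Take equal areas and $\gamma=1$. The average degree tends to $D=2+\delta_a$, and
$$\frac{\hat w}{\mathbb E[\text{cut weight}]}\to1-\frac2D\quad\text{in probability}.$$
At $D=2.7$, the cut weight overstates the coupling by a factor of about $3.9$. It therefore overstates the undamped inter-area frequency by a factor of about $2$. The classical rule is recovered as $D\to\infty$.

## VI. Conclusion

For networks built on a weighted random spanning tree, the effective-medium equations give the correct large-scale coupling whenever the parameter (2) tends to zero. This includes networks of bounded degree, where the expected Laplacian is wrong by a constant factor. For general geometry we control the mean-square response to bounded inputs. Spectral-norm convergence and recovery of the groups are proved only for two areas. Extending them to general geometry, and determining how far real grids obey the factor $1-2/D$, remain open.

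## Appendix

### A. Proof of Proposition 1

Kirchhoff's formula gives $\mathbb P(e\in\mathcal T)=c_eR_e$. Hence $A_e$ has law
$$\big(1+(a-c_e)R_e\big)\,\nu_e(da).\tag{7}$$
If this law is $\mu_e$, then (1) holds because $\nu_e$ has mean $c_e$.

Conversely, let $c$ solve (1), and put $\nu_e(da)=\mu_e(da)/(1+(a-c_e)R_e)$. The denominator is positive. By (1) and the identity $\frac1{1+xR}=1-\frac{xR}{1+xR}$, the measure $\nu_e$ has mass one and mean $c_e$.

*Case 1.* In the Bernoulli case, an edge set $S$ has probability proportional to $\tau(S)\exp(\sum_{e\in S}\theta_e)$. Here $\theta_e=\log\frac{p_e}{1-p_e}$, and $\tau(S)$ is the sum of $\prod_{e\in\mathcal T}W_e$ over spanning trees $\mathcal T\subseteq S$. This exponential family is supported exactly on the connected spanning subgraphs. Its means fill the interior of the convex hull of its support [19, Theorem 3.3].

*Case 2.* Put $C_e=1/R_e-c_e>0$, which is continuous in $c$. Equation (1) is equivalent to
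$$c_e=\int\frac{a\,\mu_e(da)}{a+C_e}\Big/\int\frac{\mu_e(da)}{a+C_e}.$$
If all supports lie above $w_0>0$, the right side maps $\prod_e[w_0,W_e]$ continuously into itself. Brouwer's theorem gives a solution. $\square$

### B. Proof of Theorem 2

A random set $F\subseteq\mathcal E$ is *determinantal with kernel $\mathcal K$* if $\mathbb P(S\subseteq F)=\det\mathcal K_{S,S}$ for all $S$. Let $U$ be the matrix with columns $\sqrt{c_e}\,b_e$, so that $UU^T=L_c$. We use three known facts.

- The tree $\mathcal T$ is determinantal with kernel $U^TL_c^+U$, the projection onto the row space of $U$ [16].
- If $M\succeq0$ and $\mathbb P(F=S)\propto\det M_{S,S}$, then $F$ is determinantal with kernel $M(I+M)^{-1}$ [15, (2.12)].
- If $0\preceq\mathcal K_1\preceq\mathcal K_2\preceq I$, the two determinantal sets can be coupled so that the first is contained in the second [15, Theorem 2.9].

The construction in the next lemma, and its second item, follow [12].

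**Lemma 8.** *For every positive definite $B$ there are random weights $A'$, coupled with $A$, with the following properties.*

1. *$A'\le A$ entrywise, and the expected number of entries in which they differ is at most $n-1-\mathrm{tr}\big(L_c(L_c+B)^{-1}\big)$.*
2. *$\mathbb E(L_{A'}+B)^{-1}=(L_c+B)^{-1}$.*
3. *If $v$ is deterministic and $\psi=(L_{A'}+B)^{-1}v$, then for every $e$,*
$$c_e\,\mathbb E|b_e^T\psi|=\mathbb E\big[A'_e\,|b_e^T\psi|\big].$$

*Proof.* Let $\nu=\bigotimes_e\nu_e$. Each $a_e$ enters $L_a+B$ through a rank-one term. So the determinant and the adjugate of $L_a+B$ are affine in each $a_e$, and their $\nu$-means are their values at $a=c$. Give $A'$ the law
$$\frac{\det(L_a+B)}{\det(L_c+B)}\,\nu(da).\tag{8}$$
This is a probability law, and item 2 follows from the statement about the adjugate.

For item 3, write $L_a+B=M_0+a_eb_eb_e^T$. The matrix determinant lemma and the Sherman–Morrison formula give
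$$\det(L_a+B)\,\big|b_e^T(L_a+B)^{-1}v\big|=\det M_0\,\big|b_e^TM_0^{-1}v\big|.$$
The right side does not depend on $a_e$. Multiplying it by $a_e$ therefore multiplies its $\nu$-mean by $c_e$.

For item 1, put $M=U^TB^{-1}U$ and expand
$$\det(L_a+B)=\det B\sum_{F\subseteq\mathcal E}\det M_{F,F}\prod_{e\in F}\frac{a_e}{c_e}.$$
Thus (8) is sampled by drawing $F$ with probability proportional to $\det M_{F,F}$, and then size-biasing the weights on $F$. The set $F$ is determinantal with kernel
$$M(I+M)^{-1}=U^T(L_c+B)^{-1}U.$$
This is a positive contraction with range in the row space of $U$, so it is at most $U^TL_c^+U$. We may therefore take $F\subseteq\mathcal T$.

A size-biased law stochastically dominates the original law. Independently for each edge, draw an ordered pair of weights with these two laws. Let $A$ use the larger weight on $\mathcal T$, let $A'$ use it on $F$, and let both use the smaller weight elsewhere. Then $A'\le A$, with equality outside $\mathcal T\setminus F$. Finally, $\mathbb E|F|=\mathrm{tr}(L_c(L_c+B)^{-1})$. $\square$

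The next estimate is a standard use of entropy; compare [17]. Put $H_t=e^{-tL_c}$, a symmetric stochastic matrix.

**Lemma 9.** *Let $\alpha_e=\int_0^t\|H_rb_e\|_1\,dr$. For every $x\in\mathbb R^n$,*
$$\|(I-H_t)x\|_1\le\sum_ec_e\alpha_e|b_e^Tx|.$$
*Moreover, $\sum_ec_e\alpha_e^2\le nt\min\{2t\bar d,\log n\}$.*

*Proof.* The first claim follows from
$$(I-H_t)x=\int_0^tH_rL_cx\,dr=\sum_ec_e(b_e^Tx)\int_0^tH_rb_e\,dr.$$
Since $\alpha_e\le2t$ and $\sum_ec_e=n\bar d/2$, we have $\sum_ec_e\alpha_e^2\le2nt^2\bar d$.

For the other bound, let $\Phi(r)=-\sum_{i,l}H_r(i,l)\log H_r(i,l)$. Then $\Phi(0)=0$ and $\Phi\le n\log n$. For $r>0$,
$$\Phi'(r)=\sum_{e=\{i,j\}}c_e\sum_l\big(H_r(i,l)-H_r(j,l)\big)\log\frac{H_r(i,l)}{H_r(j,l)}\ge\sum_ec_e\|H_rb_e\|_1^2,$$
by Pinsker's inequality applied in both directions. Cauchy–Schwarz now gives $\sum_ec_e\alpha_e^2\le t\,\Phi(t)\le tn\log n$. $\square$

Fix $z>0$ and $u\in[-1,1]^n$, and define
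$$J(a)=\min_\phi\big\{\phi^TL_a\phi+z\|\phi-u\|^2\big\}=z\,u^T(I-X_a(z))u.$$
The function $J$ is nondecreasing in $a$, and $J\le zn$. The minimizer $X_a(z)u$ lies in $[-1,1]^n$, because $X_a(z)$ is stochastic. We will use repeatedly that
$$|(x-u_i)^2-(y-u_i)^2|\le4|x-y|\qquad\text{for }x,y\in[-1,1].\tag{9}$$

**Lemma 10.** *On the box $\prod_e[0,W_e]$, increasing one weight increases $J$ by at most $5h(z)$.*

*Proof.* Let $\phi$ be the minimizer before the weight of $e$ is increased. Using $\phi$ as a test vector bounds the increase by $4W_e$.

Next, let $x$ attain $\kappa_e(z)$. Truncation shows that $0\le x\le1$. The vector $(L_W+zI)x$ vanishes away from the endpoints of $e$, and $x=1$ at these endpoints. Hence
$$\kappa_e(z)=\mathbf 1^T(L_W+zI)x=z\|x\|_1.$$
Let $\chi_l$ be the truncation of $\phi_l$ to the interval $[-(1-x_l),\,1-x_l]$. Then $b_e^T\chi=0$ and $|\chi_l-\phi_l|\le x_l$. For every edge $e'$,
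$$|b_{e'}^T\chi|\le\max\{|b_{e'}^T\phi|,\,|b_{e'}^Tx|\}.$$
Using $\chi$ as a test vector, together with (9), bounds the increase by $x^TL_Wx+4z\|x\|_1\le5\kappa_e(z)$. $\square$

*Proof of (3).* We must show that $0\le\mathbb EJ(A)-J(c)\le zn\,\eta(z)$. Lemma 8 with $B=zI$ gives $\mathbb EJ(A)\ge\mathbb EJ(A')=J(c)$, which is the lower bound.

For the upper bound, fix $t>0$ and put
$$\epsilon=\sqrt{\rho zt\min\{2t\bar d,\log n\}}.$$
Now take $A'$ from Lemma 8 with $B=zH_t^2$. Item 1 and Lemma 10 give
$$\mathbb EJ(A)\le\mathbb EJ(A')+5h(z)\sum_{i=2}^n\frac z{z+\lambda_ie^{2t\lambda_i}}.\tag{10}$$

Define the smoothed problem
$$\tilde J(a)=\min_\psi\big\{\psi^TL_a\psi+z\|H_t\psi-u\|^2\big\}=z\|u\|^2-z^2u^TH_t(L_a+B)^{-1}H_tu.$$
By item 2,
$$\mathbb E\tilde J(A')=\tilde J(c).\tag{11}$$

Let $\psi=z(L_{A'}+B)^{-1}H_tu$ be the minimizer at $A'$. It satisfies $\psi^TL_{A'}\psi\le zn$. Let $[\cdot]$ denote entrywise truncation to $[-1,1]$. Truncation does not increase the Laplacian energy, and (9) gives
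$$\|[\psi]-u\|^2\le\|[H_t\psi]-u\|^2+4\|[\psi]-[H_t\psi]\|_1\le\|H_t\psi-u\|^2+4\|(I-H_t)\psi\|_1.$$
Therefore $J(A')\le\tilde J(A')+4z\|(I-H_t)\psi\|_1$. By Lemma 9, item 3 of Lemma 8, and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\|(I-H_t)\psi\|_1&\le\sum_ec_e\alpha_e\,\mathbb E|b_e^T\psi|=\mathbb E\sum_eA'_e\alpha_e|b_e^T\psi|\\&\le\Big(\sum_e\alpha_e^2\,\mathbb EA'_e\Big)^{1/2}\big(\mathbb E\,\psi^TL_{A'}\psi\big)^{1/2}\le n\epsilon.\end{aligned}$$
The last step uses $\mathbb EA'_e\le\mathbb EA_e\le\rho c_e$. Hence
$$\mathbb EJ(A')\le\mathbb E\tilde J(A')+4zn\epsilon.\tag{12}$$

Finally, use $\phi=X_c(z)u$ as a test vector in $\tilde J(c)$. Both $\phi$ and $H_t\phi$ lie in $[-1,1]^n$, and $\phi^TL_c\phi\le zn$. By (9), Lemma 9 and Cauchy–Schwarz,
$$\tilde J(c)\le J(c)+4z\|(I-H_t)\phi\|_1\le J(c)+4zn\epsilon.\tag{13}$$
Combining (10)–(13) and taking the infimum over $t$ proves (3). $\square$

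*Proof of (4).* Put $N_a=I+X_a(z/2)$ and $\Delta=N_A-N_c$. Then $X_a(z)=2I-2N_a^{-1}$, and
$$N_A^{-1}-N_c^{-1}=N_c^{-1}\big(-\Delta+\Delta N_A^{-1}\Delta\big)N_c^{-1}.$$
Evaluating this quadratic form at $v=N_cu$ gives
$$u^T\Delta N_A^{-1}\Delta u=\tfrac12v^T\big(X_c(z)-X_A(z)\big)v+u^T\Delta u.$$
Since $\|v\|_\infty\le2$, the first term on the right has mean at most $2n\eta(z)$ by (3). The second has nonpositive mean, by the lower bound in (3) at $z/2$. As $N_A^{-1}\succeq I/2$, we obtain $\mathbb E\|\Delta u\|^2\le4n\eta(z)$. $\square$

### C. Proof of Theorem 3

Write $Y=G^{-1}(s_0)$, $f=f(s_0)$, $\zeta=M_2/|f|$ and $Z=Y-f\zeta I$. The matrix $Z$ is diagonal, and $\|Z\|\le2M_2$.

**Lemma 11.** *Let $V$ be real with orthonormal columns, and let $\Lambda\succeq0$ be real symmetric. Put*
$$T=V(V^TYV+f\Lambda)^{-1}V^T,\qquad X=\zeta V(\zeta I+\Lambda)^{-1}V^T.$$
*Then $\|T\|\le M_1$, and $I-TZ$ and $I-ZT$ have norm at most $K$. For two such pairs,*
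$$f\zeta\,(T-T')=(I-TZ)(X-X')(I-ZT').\tag{14}$$

*Proof.* The Hermitian part of $V^TYV+f\Lambda$ is at least $I/M_1$. This gives $\|T\|\le M_1$, and the other two bounds follow from $1+2M_1M_2\le K$. Writing
$$V^TYV+f\Lambda=V^TZV+f(\zeta I+\Lambda)$$
gives $f\zeta T=X(I-ZT)=(I-TZ)X$. The right side of (14) therefore equals $f\zeta\,[T(I-ZT')-(I-TZ)T']=f\zeta(T-T')$. $\square$

Apply the lemma with $V=I$ to $L_A$ and $L_c$, and note that $\zeta=z/2$. With $\Delta=X_A(\zeta)-X_c(\zeta)$ and $v=(I-ZT_c)u$, we get
$$\|(T_A-T_c)u\|\le3M_1\|\Delta v\|.\tag{15}$$
Applying (4) to real and imaginary parts gives, for every deterministic $x\in\mathbb C^n$,
$$\mathbb E\|\Delta x\|^2\le8n\,\eta(z)\|x\|_\infty^2.\tag{16}$$
Since $\|v\|_\infty\le1+2M_2\|T_cu\|_\infty$, this proves (5).

For (6), we split $v$ into a bounded part and a small part. Let $S=I+ZX_c(\zeta)/(f\zeta)$. The proof of Lemma 11 shows that $S^{-1}=I-ZT_c$. Thus $Sv=u$ and $\|S^{-1}\|\le K$. Also, $\|S\|$, $\|S\|_\infty$ and $\|S^*\|_\infty$ are at most $3$. The matrix $Q=I-S^*S/9$ therefore satisfies
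$$\|Q\|\le1-\frac1{9K^2},\qquad\|Q\|_\infty\le2.$$
Iterating $v=Qv+S^*u/9$ gives, for every integer $m\ge0$,
$$v=Q^mv+\frac19\sum_{l<m}Q^lS^*u.$$
The first term has Euclidean norm at most $K\sqrt n\,e^{-m/(9K^2)}$. The second has sup norm at most $2^m/3$. Using $\|\Delta\|\le1$ and (16), with $\eta=\eta(z)$,
$$\frac1n\mathbb E\|\Delta v\|^2\le2K^2e^{-2m/(9K^2)}+2\cdot4^m\eta.$$
If $\eta<1$, take $m=\lceil\frac12\log(1/\eta)\rceil$. The right side is then at most
$$2K^2\eta^{1/(9K^2)}+8\eta^{1-\log2}\le3K^2\eta^{1/(9K^2)},$$
because $K\ge3$. If $\eta\ge1$, the same bound follows from $\|\Delta v\|^2\le K^2n$. Together with (15), this proves (6). $\square$

### D. Proofs of Corollaries 4, 5 and 7

*Corollary 4.* Take $t=\log n/(2\lambda_{k+1})$ in (2). The first term is at most $6\log n\sqrt{\rho z/\lambda_{k+1}}$. In the sum, each term with $i\le k$ is at most $1/z$, and each remaining term is at most $1/(n\lambda_{k+1})$. So the sum is at most $k/z$. Finally, $h(z)\le\max_eW_e$. $\square$

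*Corollary 5.* Let $n=N^d$. For constant weights $c_e=N^2\sigma_N$, symmetry and $\sum_ec_eR_e=n-1$ give $c_eR_e=r_N:=(n-1)/(dn)$. Equation (1) becomes $\Psi(\sigma_N,r_N)=0$, where
$$\Psi(x,r)=\int\frac{a-x}{a+(1/r-1)x}\,\mu(da).$$
Let $\pi=\mu((0,\infty))$ and $0<r\le1/d$. The function $\Psi$ is continuous and strictly decreasing in $x>0$. Its limits at $0$ and $\infty$ are $(\pi-r)/(1-r)>0$ and $-r/(1-r)<0$. So $\sigma_N$ and $\sigma$ exist and are unique, and $\sigma_N\to\sigma$. Proposition 1 supplies the model, and $\rho$ is bounded.

The eigenvalues of $L_c$ are indexed by $m\in\mathbb Z^d\cap(-N/2,N/2]^d$, and are at least $16\sigma_N\|m\|^2$. Take $t=(\log N)^{-3}$. The first term in (2) is $O(1/\log N)$. The sum in (2) is at most
$$\sum_{m\ne0}\frac{e^{-32\sigma_Nt\|m\|^2}}{16\sigma_N\|m\|^2}=\begin{cases}O(\log(1/t)),&d=2,\\O(t^{1-d/2}),&d\ge3.\end{cases}$$
For $d\ge3$, the bound $h(z)\le\max_eW_e=O(N^2)$ finishes the proof.

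For $d=2$ and $e=\{i,j\}$, use in $\kappa_e(z)$ the test vector
$$x_l=\max\Big\{0,\ 1-\frac{2\log\max\{1,\mathrm{dist}(l,i)\}}{\log N}\Big\}.$$
It equals one at $i$ and $j$, and is supported on $O(N)$ nodes. Its unweighted Dirichlet energy is $O(1/\log N)$. Hence $h(z)=O(N^2/\log N)$, and the second term of (2) is $O(\log\log N/\log N)$. $\square$

*Corollary 7.* By the first estimate in Lemma 11, $T_A$ and $T_c$ are analytic and bounded by $M_1$ in the open right half-plane. By Plancherel's theorem, the quantity to be bounded is
$$\frac1{2\pi}\int_{\mathbb R}|\hat\xi(j\omega)|^2\,\frac1n\mathbb E\|(T_A(j\omega)-T_c(j\omega))u\|^2\,d\omega.$$
The second factor is at most $4M_1^2$. By (6), it tends to zero for each $\omega\ne0$. Dominated convergence completes the proof. $\square$

### E. Proofs for Section IV

The next lemma adapts the decomposition into connected pieces used in [18]. Constants denoted by $C$ depend only on $c_0,\gamma,\delta$.

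**Lemma 12.** *With probability tending to one, $\lambda_3(L_A)\ge w/(C\log^2n)$.*

*Proof.* Condition on $\mathcal T$. The additional edges are independent of it. Let $m=\lceil C_0\log n\rceil$, with $C_0$ chosen below.

First split $\mathcal T$ into edge-disjoint subtrees $\mathcal T_j$, each with between $m$ and $3m$ edges. To do so, root the tree. While more than $3m$ edges remain, take a lowest vertex with at least $m$ edges below it. Each branch at this vertex has at most $m$ edges, so we can remove branches with between $m$ and $2m$ edges in total. The final remainder is the last subtree.

Assign each non-root vertex to the subtree containing its parent edge, and assign the root to the last subtree. This partitions $[n]$ into at most $n/m$ sets $B_j$ with $m\le|B_j|\le4m$.

For $x\in\mathbb R^n$, let $\bar x_j$ be its mean on $B_j$, and let $o_j$ be its maximum minus its minimum on $\mathcal T_j$. Every tree edge has weight at least $\gamma w$. Cauchy–Schwarz along paths gives
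$$\sum_jo_j^2\le\frac{3m}{\gamma w}\,x^TL_Ax.\tag{17}$$

Put $\ell=\lceil c_0m/2\rceil$ and $\mathcal J_a=\{j:|B_j\cap\mathcal I_a|\ge\ell\}$, and define $\mathcal J_b$ likewise. Every index belongs to at least one of these sets. The $B_j$ with $j\notin\mathcal J_a$ contain at most $c_0n/2$ nodes of $\mathcal I_a$ in total. Hence $|\mathcal J_a|\ge c_0n/(8m)$.

For each $j\in\mathcal J_a$, mark $\ell$ nodes of $B_j\cap\mathcal I_a$. Join two indices if an additional edge joins their marked nodes. This defines an Erdős–Rényi graph $\Gamma_a$ on $\mathcal J_a$, with edge probability $p'=1-(1-\delta/n)^{\ell^2}$. Its parameter $\theta=|\mathcal J_a|p'$ satisfies
$$\theta\ge(1-o(1))\,\delta c_0^3m/32.$$
By the matrix Chernoff inequality [20], the second Laplacian eigenvalue of $\Gamma_a$ is at least $\theta/2$, except with probability at most $ne^{-\theta/16}$. By the scalar Chernoff inequality, its maximum degree is at most $2\theta$, except with probability at most $ne^{-\theta/3}$. Choose $C_0$ so that both probabilities tend to zero.

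On the remaining event, every $x$ with $\sum_{j\in\mathcal J_a}\bar x_j=0$ satisfies
$$\frac\theta2\sum_{j\in\mathcal J_a}\bar x_j^2\le\sum_{\{j,k\}\in\Gamma_a}(\bar x_j-\bar x_k)^2\le\frac3w\,x^TL_Ax+6\theta\sum_jo_j^2.$$
The second inequality uses one joining edge for each edge of $\Gamma_a$. The same argument applies to area $b$. With (17), we obtain on a subspace of codimension at most two
$$\|x\|^2\le8m\sum_j(\bar x_j^2+o_j^2)\le\frac{Cm^2}{w}\,x^TL_Ax.$$
The Courant–Fischer theorem completes the proof. $\square$

*Proof of Theorem 6.* The effective weights are $\alpha=\delta w/n$ within areas and $\beta=\lambda/n$ between them. As computed in [1], $L_c$ has the eigenvalue $\lambda$ with eigenvector
$$v_*=\frac1{\sqrt n}\Big(\sqrt{n_b/n_a}\,\mathbf 1_{\mathcal I_a}-\sqrt{n_a/n_b}\,\mathbf 1_{\mathcal I_b}\Big).$$
It acts as $n_a\alpha+n_b\beta$ on zero-sum vectors supported in $\mathcal I_a$, and as $n_b\alpha+n_a\beta$ on those supported in $\mathcal I_b$. Hence $\lambda_3(L_c)\ge c_0\delta w$ for large $n$.

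An edge within an area has $R_e\le2/(c_0\delta w)$. An edge between the areas has
$$R_e=\frac n{n_an_b\lambda}+\frac{1-1/n_a}{n_a\alpha+n_b\beta}+\frac{1-1/n_b}{n_b\alpha+n_a\beta}=\frac1w\Big(\frac1{\delta_a}+\frac1{\delta_b}+o(1)\Big).$$
By (7), $\mathbb EA_e=c_e(1+(1-p_e)W_eR_e)$. This gives the expected cut weight in item 4, and shows that $\rho=O(1)$. Corollary 4 with $k=2$ now gives $\eta(2)\to0$.

All limits below are in probability. Since $\sqrt n\,v_*$ has bounded entries, (4) yields
$$\Big\|X_A(1)v_*-\frac{v_*}{1+\lambda}\Big\|\to0.$$
By Lemma 12, $\lambda_3(L_A)\to\infty$. Write $v_2=v_2(L_A)$. Since $v_*\perp\mathbf 1$, it follows that
$$\Big\|\frac{(v_2^Tv_*)\,v_2}{1+\lambda_2(L_A)}-\frac{v_*}{1+\lambda}\Big\|\to0.$$
Thus, after a choice of sign, $\|v_2-v_*\|\to0$, and $\lambda_2(L_A)\to\lambda$. This proves item 1.

Every misclassified node contributes at least $c_0/n$ to $\|v_2-v_*\|^2$. This proves item 2, and with item 1 it gives the limit of $\hat w$ in item 4.

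For item 3, define $\hat v$ like $v_*$, using the computed partition. Item 2 gives $\|\hat v-v_*\|\to0$, and hence $\|\hat v-v_2\|\to0$. The calculation in [1, Theorem 2] shows that
$$T_2=V(V^TYV+f\Lambda)^{-1}V^T,\qquad V=\big[\mathbf 1/\sqrt n,\ \hat v\big],\qquad\Lambda=\mathrm{diag}\{0,\lambda_2(L_A)\}.$$
The matrix $X$ associated with $T_2$ in Lemma 11 satisfies
$$\|X_A(\zeta)-X\|\le2\|v_2-\hat v\|+\zeta/\lambda_3(L_A).$$
Since $\zeta\le M_2/f_0$, identity (14) gives
$$\|T_A(s_0)-T_2(s_0)\|\le\frac{K^2}{M_2}\Big(2\|v_2-\hat v\|+\frac{M_2}{f_0\,\lambda_3(L_A)}\Big).$$
The right side depends on the dynamics only through $M_1,M_2,f_0$, and it tends to zero. $\square$
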